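\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Gfrak}{\mathfrak{G}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\T}{\top}
\newcommand{\proj}{\mathrm{proj}}

\title{On Proving Privacy and Convergence of Obfuscated\\ Equilibrium Computation in Aggregate Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gade, Winnicki and Bose on distributed equilibrium computation with locally balanced perturbations. When the uncompromised players form a connected non-bipartite graph, one explicit formula turns an execution into an execution with their costs permuted, without changing what the adversary sees. When the whole network is connected and the perturbations are bounded, two scalar recursions give convergence to the Nash equilibrium. The latter result concerns strictly monotone games with compact convex action sets, whose gradients are continuous at all estimates of the aggregate. It holds for positive, vanishing, non-summable step sizes, and needs neither Lipschitz continuity nor square summability.
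\end{abstract}

\section{Introduction}

In an aggregate game, each player is affected by her rivals only through the sum of all actions. Cournot competition is the standard example: the total supply sets the price, and the price together with a firm's own production cost sets its profit. Players who communicate over a network can find an equilibrium by averaging their estimates of the sum and taking projected gradient steps, as shown in \citet{koshal2016}. The estimates they exchange, however, can betray their costs.

\citet{gade2020} protect these costs by having each player add perturbations that sum to zero over her outgoing links. Locally balanced noise of this kind appears in \citet{gade2017} for distributed optimization. Privacy in network games is studied further in \citet{gadethesis} and \citet{lin2024}, while \citet{ye2019} and \citet{wang2022} pursue differential privacy. This paper concerns the main result of \citet{gade2020}. It states that their algorithm is private if the uncompromised players form a connected non-bipartite graph, and that it reaches the exact equilibrium if the perturbations are bounded.

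\subsection{Our Contributions}

We prove both assertions (Theorem~\ref{thm:main}) by elementary arguments. The original privacy proof shows that a linear system is solvable. It computes a rank from the spectrum of a normalized Laplacian, and then checks consistency through a long expansion. We instead arrange the messages of a round in a matrix, so that the algorithm prescribes only its diagonal, row sums and column sums. The matrix for the permuted game can then be written down in one line, in \eqref{eq:fix}.

The original convergence proof rests on a summability lemma, whose proof is omitted there, and on the theorem of \citet{robbins1971}. We need neither, because it is enough that the estimation error tends to zero. As a by-product, we dispense with Lipschitz gradients and with monotone, square-summable step sizes. Two conditions that the original leaves implicit are stated here: the network is connected, and the gradients are defined and continuous at every estimate of the aggregate. Section~\ref{sec:alg} explains their role. Beyond textbook facts, we cite only the existence of an equilibrium.

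\section{Equilibrium Computation in Aggregate Games and the Meaning of Privacy}

We recall the setting of \citet{gade2020}, largely in their notation.

\subsection{The Networked Aggregate Game Model}\label{sec:model}

The players $\Vcal=\{1,\dots,N\}$, $N\ge2$, are the nodes of a simple undirected graph $\Gfrak$. The set $\Ncal_i$ consists of $i$ and her neighbors. Player $i$ chooses $x_i$ from a compact convex set $\Xcal_i\subseteq\Rset^d$, and these sets have a common point. Her cost is $f_i(x_i,\bar x)$, where $\bar x:=\sum_j x_j$. For fixed actions of the others, this cost is convex in $x_i$.

Each $f_i$ is continuously differentiable on an open set containing $\Xcal_i\times\Rset^d$. Write $\nabla_{x_i}f_i(x_i,u)$ for the sum of its two partial gradients at $(x_i,u)$. At $u=\bar x$, this is the gradient of player $i$'s cost in her own action. We regard an action profile $x\in\Xcal:=\prod_i\Xcal_i$ as an $N\times d$ matrix with rows $x_i$, and use the Frobenius inner product and norm. Let $\phi(x)$ have rows $\nabla_{x_i}f_i(x_i,\bar x)$. We assume strict monotonicity:
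\[
\langle\phi(x)-\phi(x'),x-x'\rangle>0\quad\text{for all distinct }x,x'\in\Xcal .
\]

\subsection{Equilibrium Definition and Existence}

A Nash equilibrium is a profile at which no player can lower her cost by changing her own action. By convexity, $x^*\in\Xcal$ is an equilibrium exactly when $\langle\phi(x^*),x-x^*\rangle\ge0$ for all $x\in\Xcal$. Such a point exists for every continuous map $\phi$ on a nonempty compact convex set; see Corollary~2.2.5 in \citet{facchinei2003}. Strict monotonicity then gives
\begin{equation}\label{eq:Phi}
\Phi(x):=\langle\phi(x),x-x^*\rangle>0\quad\text{for all }x\in\Xcal\setminus\{x^*\}.
\end{equation}
In particular, $x^*$ is the only equilibrium.

\subsection{Adversary Model and Privacy Definition}

An honest-but-curious adversary compromises a set $\Acal\subseteq\Vcal$. Its \emph{view} of an execution consists of
\begin{itemize}
\item the costs, action sets, variables and perturbations of the players in $\Acal$, and every message they send or receive;
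\item the algorithm and its parameters;
\item the aggregate action $\bar x^k$ in every round $k$.
\end{itemize}
Let $\Gfrak(\Acal^c)$ be the subgraph induced by the remaining players $\Acal^c:=\Vcal\setminus\Acal$. For a permutation $\pi$ of $\Vcal$ that fixes each node of $\Acal$, the \emph{$\pi$-permuted game} is played on the same graph, with player $i$ holding $(f_{\pi(i)},\Xcal_{\pi(i)})$.

\begin{definition}[Privacy]\label{def:privacy}
An algorithm is private if, for every execution and every such $\pi$, some execution on the $\pi$-permuted game yields the same view.
\end{definition}

\section{The Algorithm and Its Properties}\label{sec:alg}

Fix $0<\delta<1/(N-1)$. Let $W_{ij}=\delta$ for adjacent $i$ and $j$, let $W_{ii}=1-(|\Ncal_i|-1)\delta$, and let all other entries be zero. Thus $W$ is symmetric and doubly stochastic, and $W_{ij}>0$ exactly when $j\in\Ncal_i$. The step sizes satisfy
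\begin{equation}\label{eq:steps}
\alpha^k>0,\qquad \alpha^k\to0,\qquad \sum_k\alpha^k=\infty .
\end{equation}
The non-increasing, non-summable, square-summable step sizes of \citet{gade2020} are a special case.

\begin{algorithm}[\citealp{gade2020}]\label{alg}
All players start from $v_i^0=x_i^0=\chi$, for a common point $\chi\in\bigcap_j\Xcal_j$. In round $k\ge0$, player $i$ picks perturbations $r^k_{ij}\in\Rset^d$, $j\in\Ncal_i$, with
\begin{equation}\label{eq:balance}
r^k_{ii}=0,\qquad\sum_{j\in\Ncal_i}r^k_{ij}=0 .
\end{equation}
She sends $v^k_{ij}:=v_i^k+\alpha^kr^k_{ij}$ to each $j\in\Ncal_i$, and computes
\begin{align}
\hat v_i^k&=\sum_{j\in\Ncal_i}W_{ij}v^k_{ji},\label{eq:avg}\\
x_i^{k+1}&=\proj_{\Xcal_i}\big[x_i^k-\alpha^k\nabla_{x_i}f_i(x_i^k,N\hat v_i^k)\big],\label{eq:x}\\
v_i^{k+1}&=\hat v_i^k+x_i^{k+1}-x_i^k.\label{eq:v}
\end{align}
\end{algorithm}

The collection $\bm r$ of all perturbations is the \emph{obfuscation sequence}. Any sequence that obeys \eqref{eq:balance} defines an execution. The following is Theorem~1 of \citet{gade2020}; we prove it in Section~\ref{sec:proof}.

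\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg}, with step sizes satisfying \eqref{eq:steps}, on a game as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] If $\Gfrak(\Acal^c)$ is connected and not bipartite, the algorithm is private.
\item[(b)] If $\Gfrak$ is connected and $\bm r$ is bounded, then $x^k$ converges to the Nash equilibrium $x^*$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the Original Statement:}
Connectivity of $\Gfrak$ is tacit in \citet{gade2020}. It cannot be dropped from (b), since an isolated player never learns anything about her rivals.

The original also asks for differentiability on a domain containing $\Xcal_i\times\sum_j\Xcal_j$. The perturbations can carry $N\hat v_i^k$ arbitrarily far from $\sum_j\Xcal_j$, so we let that domain contain $\Xcal_i\times\Rset^d$ in order that \eqref{eq:x} always make sense. One may instead keep a smaller open domain and consider only executions that remain in it. Our proof of (a) is then unchanged. Our proof of (b) applies whenever the gradients in \eqref{eq:x} are bounded along the execution, a bound that the original proof also uses.

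As in the original, privacy is a statement about consistency. The alternative obfuscation sequence obeys \eqref{eq:balance}, but no claim is made about its size or likelihood.

\paragraph{Comparison with Earlier Privacy Proofs:}
The plan of making player $i$ retrace the trajectory of player $\pi(i)$ is due to \citet{gade2020}. Arguments that alter only the noise on links hidden from the adversary also appear in \citet{gade2017} and \citet{gupta2018}. We carry out the plan with two classical devices. One is the alternating adjustment of a table along a path, familiar from the transportation problem \citep{dantzig1963}. The other is the existence of odd walks in connected non-bipartite graphs, which underlies the theorem of \citet{weichsel1962} on graph products.

\paragraph{Comparison with Earlier Convergence Proofs:}
The original argument follows \citet{koshal2016}. We keep their observation that the estimates preserve the sum of the actions. In place of summability, we show that the iterates enter a small ball and cannot stray far from it afterwards. This is the classical argument for subgradient methods with divergent step sizes; see Chapter~2 of \citet{shor1985}. Square summability was removed for distributed optimization in \citet{wang2018}.

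\section{An Illustrative Example}

Let players $1,2,3$ form a triangle, and attach a compromised player $4$ to player $1$. Take $d=1$ and $\delta=1/4$. Consider a round with estimates $v=(4,0,0,0)$ and no perturbations. The weighted messages $W_{ij}v_{ij}$ form the matrix $P$ below.
\[
P=\begin{pmatrix}1&1&1&1\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix},
\qquad
\tilde P=\begin{pmatrix}0&-1&0&1\\1&2&1&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\]
Now exchange the estimates of players $1$ and $2$, and let player $1$ add $-4,0,4$ to her messages to $2,3,4$. The weighted messages become $\tilde P$. In each matrix, the row sums are the estimates and the column sums are the averages \eqref{eq:avg}. The adversary sees only the last row and column, and there the two matrices agree. The proof below constructs such a $\tilde P$ in general.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proving Algorithm~\ref{alg} is Private}

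Fix an execution and a permutation $\pi$ that fixes each node of $\Acal$. Let $\bone$ be the all-ones vector in $\Rset^N$, let $e_i$ be the $i$-th unit vector, and put $E^{ij}:=e_ie_j^\T$.

Consider one round and suppress $k$. Perturbing and averaging act on each coordinate separately, so we may take $d=1$ while constructing the perturbations. Put $P_{ij}:=W_{ij}(v_i+\alpha r_{ij})$ for $j\in\Ncal_i$, and $P_{ij}:=0$ otherwise. Since $\alpha W_{ij}>0$ for $j\in\Ncal_i$, every matrix that vanishes wherever $W$ does arises in this way from a unique $r$. The rows of $W$ sum to one and its nonzero off-diagonal entries are equal, so \eqref{eq:balance} is equivalent to the first two conditions in
\begin{equation}\label{eq:table}
P_{ii}=W_{ii}v_i\ \text{ for all } i,\qquad P\bone=v,\qquad P^\T\bone=\hat v .
\end{equation}
The third condition is \eqref{eq:avg}, because $W$ is symmetric.

Any $i,j\in\Acal^c$, equal or not, are joined in $\Gfrak(\Acal^c)$ by a walk $i=p_0,p_1,\dots,p_{2m+1}=j$ of odd length. Indeed, walk from $i$ to $j$ through a node of an odd cycle, and go once around the cycle if the parity is wrong. Define
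\[
Z^{ij}:=E^{p_0p_1}-E^{p_2p_1}+E^{p_2p_3}-E^{p_4p_3}+\dots+E^{p_{2m}p_{2m+1}} .
\]
This matrix is supported on the edges of $\Gfrak(\Acal^c)$, and in particular has zero diagonal. Its row sums and column sums telescope:
\[
Z^{ij}\bone=e_i,\qquad (Z^{ij})^\T\bone=e_j .
\]

Let $a_i:=v_{\pi(i)}-v_i$ and $b_i:=\hat v_{\pi(i)}-\hat v_i$. Both vectors vanish on $\Acal$ and sum to zero. Fix any $o\in\Acal^c$ and set
\begin{equation}\label{eq:fix}
\tilde P:=P+\sum_{i\in\Acal^c}\Big[a_iZ^{io}+b_iZ^{oi}+W_{ii}a_i\big(E^{ii}-Z^{ii}\big)\Big].
\end{equation}
Summed over $i$, the three terms have the following effects.
\begin{itemize}
\item The first adds $a$ to the row sums and $(\sum_ia_i)e_o=0$ to the column sums.
\item The second adds $b$ to the column sums and $(\sum_ib_i)e_o=0$ to the row sums.
\item The third changes no row or column sum. It alone affects the diagonal, adding $W_{ii}a_i$ to entry $(i,i)$.
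\end{itemize}
Hence $\tilde P$ vanishes wherever $W$ does, and satisfies \eqref{eq:table} with $v+a$ and $\hat v+b$ in place of $v$ and $\hat v$. In other words, $\tilde P$ defines perturbations obeying \eqref{eq:balance} that turn the estimates $(v_{\pi(i)})_i$ into the averages $(\hat v_{\pi(i)})_i$. Moreover, $\tilde P$ agrees with $P$ in every row and column indexed by $\Acal$.

Run the $\pi$-permuted game from $\chi$, using these perturbations in every round. We claim that player $i$ holds $(x^k_{\pi(i)},v^k_{\pi(i)})$ in round $k$. This is true for $k=0$, because all players start alike. If it is true in round $k$, her average is $\hat v^k_{\pi(i)}$ by construction. She owns $(f_{\pi(i)},\Xcal_{\pi(i)})$, so her updates \eqref{eq:x}--\eqref{eq:v} are those of player $\pi(i)$ in the given execution. The claim follows by induction.

Thus the two executions share the aggregates $\bar x^k$, the variables of the players in $\Acal$, and all messages to and from $\Acal$. The variables and outgoing messages of these players determine their perturbations, so the two views coincide. \qed

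\subsection{Proving Algorithm~\ref{alg} Converges to Nash Equilibrium}

Stack the players' variables as rows of $N\times d$ matrices, and let $g^k$ have rows $\nabla_{x_i}f_i(x_i^k,N\hat v_i^k)$. Then \eqref{eq:x} reads $x^{k+1}=\proj_{\Xcal}[x^k-\alpha^kg^k]$.

\begin{lemma}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:main}(b), $g^k$ is bounded and $g^k-\phi(x^k)\to0$.
\end{lemma}

\begin{proof}
Let $J:=\bone\bone^\T/N$. For nonzero $y\in\Rset^N$ orthogonal to $\bone$,
\[
\|y\|^2\mp y^\T Wy=\tfrac12\sum_{i,j}W_{ij}(y_i\mp y_j)^2>0 .
\]
Positivity holds for the upper sign because $\Gfrak$ is connected, and for the lower sign because $W_{ii}>0$. The symmetric matrix $W-J$ annihilates $\bone$ and agrees with $W$ on $\bone^\perp$. Its operator norm $\rho$ is therefore less than one.

By \eqref{eq:avg}, $\hat v^k=Wv^k+n^k$, where $n_i^k:=\delta\alpha^k\sum_{j\in\Ncal_i}r^k_{ji}$. We have $Jn^k=0$ by \eqref{eq:balance}, and $n^k\to0$ because $\bm r$ is bounded. Put $z^k:=\hat v^k-Jx^k$ and $\Delta^k:=x^{k+1}-x^k$. The initialization, \eqref{eq:v} and $WJ=J$ give
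\[
z^0=n^0,\qquad z^{k+1}=Wz^k+(W-J)\Delta^k+n^{k+1}.
\]
Since $JW=J^2=J$, induction shows that $Jz^k=0$. Hence $Wz^k=(W-J)z^k$, and
\begin{equation}\label{eq:z}
\|z^{k+1}\|\le\rho\|z^k\|+\|\Delta^k\|+\|n^{k+1}\| .
\end{equation}

We use \eqref{eq:z} twice. First, $\Delta^k$ is bounded because $\Xcal$ is compact, so $z^k$ is bounded. Then $\hat v^k$ is bounded, and by continuity so is $g^k$. Second, projections are non-expansive, so $\|\Delta^k\|\le\alpha^k\|g^k\|\to0$. Now \eqref{eq:z} gives $\limsup\|z^k\|\le\rho\limsup\|z^k\|<\infty$, and thus $z^k\to0$. This says that $N\hat v_i^k-\bar x^k\to0$ for every $i$. Uniform continuity of $\nabla_{x_i}f_i$ on compact sets yields $g^k-\phi(x^k)\to0$.
\end{proof}

Let $D^k:=\|x^k-x^*\|^2$. As the projection is non-expansive and fixes $x^*$,
\[
D^{k+1}\le\|x^k-x^*-\alpha^kg^k\|^2=D^k-\alpha^k\big(2\Phi(x^k)-\varepsilon^k\big),
\]
where $\varepsilon^k:=2\langle\phi(x^k)-g^k,\,x^k-x^*\rangle+\alpha^k\|g^k\|^2$ tends to zero by Lemma~\ref{lem:track}.

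Fix $\eta>0$. By \eqref{eq:Phi} and compactness, there is $c>0$ such that $\Phi(x)\ge c$ for all $x\in\Xcal$ with $\|x-x^*\|^2\ge\eta$. Choose $K$ so that $\varepsilon^k\le c$ and $c\alpha^k\le\eta$ for all $k\ge K$. Since $\Phi\ge0$ on $\Xcal$, for these $k$ we have
\begin{align*}
D^k\ge\eta&\ \Longrightarrow\ D^{k+1}\le D^k-c\alpha^k,\\
D^k<\eta&\ \Longrightarrow\ D^{k+1}\le D^k+c\alpha^k<2\eta .
\end{align*}
The first case cannot hold for all $k\ge K$, because $\sum_k\alpha^k=\infty$. So $D^k<2\eta$ for some $k\ge K$, and both cases preserve this inequality. As $\eta$ was arbitrary, $x^k\to x^*$. \qed

\section{Conclusions}

We reproved the privacy and convergence theorem of \citet{gade2020}. For privacy, an odd walk among uncompromised players changes the row and column sums of the message matrix exactly as a direct link would. When these players form a connected non-bipartite graph, such walks realize any permutation of their states out of the adversary's sight. For convergence, bounded balanced noise on a connected network leaves a vanishing error in the gradients. In a strictly monotone game on compact convex sets, with the step sizes \eqref{eq:steps}, such an error does not keep the iterates from reaching the equilibrium.

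\begin{thebibliography}{99}

\bibitem[Dantzig(1963)]{dantzig1963}
Dantzig, G.B. (1963). \emph{Linear Programming and Extensions}. Princeton University Press.

\bibitem[Facchinei and Pang(2003)]{facchinei2003}
Facchinei, F. and Pang, J.-S. (2003). \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Vol.~I. Springer.

\bibitem[Gade(2020)]{gadethesis}
Gade, S. (2020). \emph{Accuracy-Aware Privacy Mechanisms for Distributed Computation}. Ph.D. thesis, University of Illinois at Urbana-Champaign.

\bibitem[Gade and Vaidya(2017)]{gade2017}
Gade, S. and Vaidya, N.H. (2017). Private learning on networks: Part II. arXiv:1703.09185.

\bibitem[Gade et~al.(2020)]{gade2020}
Gade, S., Winnicki, A., and Bose, S. (2020). On privatizing equilibrium computation in aggregate games over networks. \emph{IFAC-PapersOnLine}, 53(2), 3272--3277. Our comparisons refer to arXiv:1912.06296.

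\bibitem[Gupta et~al.(2018)]{gupta2018}
Gupta, N., Katz, J., and Chopra, N. (2018). Information-theoretic privacy in distributed average consensus. arXiv:1809.01794.

\bibitem[Koshal et~al.(2016)]{koshal2016}
Koshal, J., Nedi\'c, A., and Shanbhag, U.V. (2016). Distributed algorithms for aggregative games on graphs. \emph{Operations Research}, 64(3), 680--704.

\bibitem[Lin et~al.(2024)]{lin2024}
Lin, Y., Liu, K., Han, D., and Xia, Y. (2024). Statistical privacy-preserving online distributed Nash equilibrium tracking in aggregative games. \emph{IEEE Transactions on Automatic Control}, 69.

\bibitem[Robbins and Siegmund(1971)]{robbins1971}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

\bibitem[Shor(1985)]{shor1985}
Shor, N.Z. (1985). \emph{Minimization Methods for Non-Differentiable Functions}. Springer.

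\bibitem[Wang et~al.(2018)]{wang2018}
Wang, P., Lin, P., Ren, W., and Song, Y. (2018). Distributed subgradient-based multiagent optimization with more general step sizes. \emph{IEEE Transactions on Automatic Control}, 63. doi:10.1109/TAC.2017.2763782.

\bibitem[Wang and Nedi\'c(2022)]{wang2022}
Wang, Y. and Nedi\'c, A. (2022). Differentially-private distributed algorithms for aggregative games with guaranteed convergence. arXiv:2209.01486.

\bibitem[Weichsel(1962)]{weichsel1962}
Weichsel, P.M. (1962). The Kronecker product of graphs. \emph{Proceedings of the American Mathematical Society}, 13(1), 47--52.

\bibitem[Ye et~al.(2019)]{ye2019}
Ye, M., Hu, G., Xie, L., and Xu, S. (2019). Differentially private Nash equilibrium seeking for networked aggregative games. arXiv:1911.10514.

\end{thebibliography}
\end{document}
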